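\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{statement}{Statement}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\HS}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ent}{\mathrm H}
\newcommand{\CMI}{\mathrm{CMI}_{\D}(\A)}
\newcommand{\eCMI}{\mathrm{eCMI}_{\D}(\A)}
\newcommand{\ess}{\mathrm{ess}}

\title{Short Proofs of the CMI Bounds for\\Stable Compression and Proper Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haghifam, Dziugaite, Moran, and Roy proved that a stable sample compression scheme of size $k$ has conditional mutual information (CMI) at most $2k\log 2$, and deduced an optimal bound for support vector machines. We give a proof of a few lines that uses only the chain rule and the effect of deleting one training example. It needs neither exchangeability of the data nor symmetry of the scheme, and it gives the same bound for every fixed realizable supersample.

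We also reprove their main negative result, that the CMI of proper learning is not bounded by any function of the VC dimension. The original argument imports a sample complexity lower bound and a generalization theorem. Ours uses one counting inequality and the nonnegativity of relative entropy, and gives an explicit lower bound of order $\log n$ in VC dimension one.
\end{abstract}

\section{Introduction}

This note concerns how much a learned classifier reveals about its training data. In the \emph{conditional mutual information} (CMI) framework of Steinke and Zakynthinou \cite{SZ}, one draws $n$ pairs of examples, trains on a random member of each pair, and measures the information that the output carries about these $n$ choices. If this information is bounded and the learner fits its sample, then its expected risk is $O(1/n)$.

Steinke and Zakynthinou bounded the CMI of a compression scheme of size $k$ by $O(k\log n)$, and that of a suitable empirical risk minimizer in VC dimension $d$ by $O(d\log n)$. They asked whether the latter logarithm can be removed \cite{SZopen}. Haghifam, Dziugaite, Moran, and Roy \cite{HDMR} proved two central theorems about these logarithms. The first disappears when the compression scheme is \emph{stable} \cite[Thm.~3.4]{HDMR}, as the support vector machine (SVM) is. For \emph{proper} learners, on the other hand, no bound in terms of $d$ alone is possible \cite[Thm.~4.4]{HDMR}; this result first appeared in \cite{HDMRnote}. We know of no published proofs of these theorems other than the original ones. Our aim is to prove both, at full strength, with less machinery.

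\subsection{Contributions}

\begin{enumerate}
\item We prove the bound $2k\log 2$ for stable compression (Theorem~\ref{thm:stable}). The proof in \cite{HDMR} compares two neighbouring training samples by passing to their union of $n+1$ points. It relates the compression sets of the three samples, invokes exchangeability and symmetry to place the compression set of the union uniformly at random, and estimates the ratio $\binom{n-1}{k}/\binom{n+1}{k}$. We pass instead to the \emph{intersection} of the two samples, and all of these steps disappear. What remains to be counted is the number of deletions that change the output, which is at most $k$ by the definition of stability. The count is deterministic, so the bound holds for each supersample.

\item We prove the limitation of proper learning directly (Theorem~\ref{thm:proper}). The proof in \cite{HDMR} turns a CMI bound into a sample complexity bound and contradicts a theorem of Bousquet, Hanneke, Moran, and Zhivotovskiy \cite[Thm.~11]{BHMZ}, whose lower bounds rest on a coupon collector analysis. We replace that analysis by the fact that $m+1$ examples form $(m+1)^n$ sequences of length $n$. Tail bounds and sample complexity play no part.
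\end{enumerate}

The lemma behind the first proof also reduces the separate argument for version spaces in \cite[App.~D]{HDMR} to three sentences (Corollary~\ref{cor:version}). No result of \cite{HDMR}, \cite{BHMZ}, or \cite{SZ} is used in any proof. Remarks~\ref{rem:credit1} and~\ref{rem:credit2} identify the ideas that we borrow.

\section{Preliminaries}

An example is a pair $(x,y)\in\X\times\{0,1\}$, and a sample $s$ is a finite sequence of examples. We write $s_{-i}$ for $s$ with its $i$th entry deleted, and $[n]=\{1,\dots,n\}$. For a classifier $h:\X\to\{0,1\}$, let $\hat R_s(h)$ be the fraction of entries of $s$ that $h$ misclassifies, and let $R_\D(h)$ be its probability of error under a distribution $\D$. A sample, an array of examples, or a distribution is \emph{realizable} by a class $\HS$ if some $h\in\HS$ has zero error on it. A learning algorithm $\A$ maps samples to classifiers, possibly at random, and is \emph{proper} if its outputs lie in $\HS$. Logarithms are natural, and all maps are assumed measurable.

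\subsection{Conditional mutual information of an algorithm}

The \emph{supersample} $Z=(Z_{b,i})_{b\in\{0,1\},\,i\in[n]}$ has i.i.d.\ entries with law $\D$. The selector $U$ is uniform on $\{0,1\}^n$ and independent of $Z$. The training sample is $S=Z_U=(Z_{U_i,i})_{i\in[n]}$. Let $L_{b,i}\in\{0,1\}$ indicate whether $\A(S)$ misclassifies $Z_{b,i}$. The CMI and the \emph{evaluated} CMI at sample size $n$ are \cite{SZ}
\[
\CMI=I(\A(S);U\mid Z),\qquad \eCMI=I(L;U\mid Z).
\]
Since $L$ is a function of $\A(S)$ and $Z$, we have $\eCMI\le\CMI$.

\subsection{Measures of information}

We use the chain rule for mutual information and the bounds $0\le I(X;Y\mid V)\le\Ent(X\mid V)$ for discrete $X$. In Section~\ref{sec:proper} we also use the nonnegativity of relative entropy, in the form
\begin{equation}\label{eq:gibbs}
\Ent(X\mid Y)\le-\EE\log q(X\mid Y)
\end{equation}
for any family of probability mass functions $q(\cdot\mid y)$.

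\section{The CMI Bound for SVM and Stable Compression Schemes}

The motivating application is the following.

\begin{theorem}[{\cite[Thm.~3.1]{HDMR}}]\label{thm:svm}
If $\A$ is the hard-margin SVM in $\mathbb R^d$, then $\CMI\le2(d+1)\log2$ for every $n$ and every $\D$ realizable by halfspaces.
\end{theorem}

It follows from the general bound below, because the SVM is a stable compression scheme of size $d+1$ \cite{VC,BHMZ}. Appendix~\ref{app:svm} verifies the property of the SVM that is needed.

\subsection{CMI of Stable Compression Schemes}

Write $s\subseteq s'$ if some reordering of $s$ is a subsequence of $s'$.

\begin{definition}[\cite{LW,BHMZ}]
A \emph{compression scheme} of size $k$ for $\HS$ consists of maps $\kappa$ and $\rho$. For each realizable sample $s$ of length at least $k$, the sample $\kappa(s)\subseteq s$ has length at most $k$, and the classifier $\A(s)=\rho(\kappa(s))$ makes no error on $s$. The scheme is \emph{stable} if, for all such $s$,
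\[
\kappa(s)\subseteq s'\subseteq s\quad\Longrightarrow\quad\A(s')=\A(s)
\]
whenever $s'$ has length at least $k$. On shorter samples we define $\A$ arbitrarily.
\end{definition}

The definition in \cite{HDMR} also asks that $\kappa$ be invariant under permutations. We do not need this.

\begin{theorem}\label{thm:stable}
Let $\A=\rho\circ\kappa$ be a stable compression scheme of size $k$, and let $n\ge k$. For every realizable $2\times n$ array $z$,
\[
I(\A(z_U);U)\le2k\log2 .
\]
In particular, $\CMI\le2k\log2$ for every realizable $\D$, which is \cite[Thm.~3.4]{HDMR}.
\end{theorem}

Given any deterministic map $\A$ on samples, call position $i$ \emph{essential} in $s$ if $\A(s_{-i})\ne\A(s)$. Let $\ess(s)$ be the number of essential positions. Each of them costs at most two bits.

\begin{lemma}\label{lem:ess}
For every deterministic map $\A$ and every $2\times n$ array $z$,
\[
I(\A(z_U);U)\le2\log2\cdot\EE\,\ess(z_U).
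\]
\end{lemma}

\begin{proof}
Let $W=\A(z_U)$ and $W_i=\A((z_U)_{-i})$. Given $U_{-i}$, the value of $W_i$ is fixed, and $W$ is either constant or uniform on two values. In the second case $W$ has entropy $\log2$ and differs from $W_i$ with probability at least $1/2$. Averaging over $U_{-i}$,
\begin{equation}\label{eq:one}
\Ent(W\mid U_{-i})\le2\log2\cdot\PP(W\ne W_i).
\end{equation}
By the chain rule and the independence of the bits of $U$,
\begin{equation}\label{eq:chain}
I(W;U)=\sum_{i}I(W;U_i\mid U_{<i})\le\sum_iI(W,U_{>i};U_i\mid U_{<i})=\sum_iI(W;U_i\mid U_{-i}).
\end{equation}
The $i$th term on the right is at most $\Ent(W\mid U_{-i})$. Now apply \eqref{eq:one}, noting that $\sum_i\PP(W\ne W_i)=\EE\,\ess(z_U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By the lemma, it suffices to show that $\ess(s)\le k$ for every realizable $s$ of length $n$. This is trivial if $n=k$. Otherwise, mark at most $k$ positions of $s$ that hold a copy of $\kappa(s)$. For unmarked $i$ we have $\kappa(s)\subseteq s_{-i}\subseteq s$, so $i$ is not essential, by stability. The bound on $\CMI$ follows by averaging over $Z$, which is almost surely realizable.
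\end{proof}

\begin{remark}[Earlier ideas]\label{rem:credit1}
Inequality \eqref{eq:chain} is a standard form of Han's inequality \cite{Han}. It was used to study algorithmic stability in \cite{RRTWX}, and an equivalent inequality is the first step of the proof in \cite{HDMR}. Counting essential examples goes back to the leave-one-out analysis of the SVM \cite{VC}; see also the extreme elements of \cite{GW}. Our contribution is to connect the two through \eqref{eq:one}. A union of two neighbouring samples contains both entries of a column, and for a fixed $z$ that column has a special status. This is why \cite{HDMR} averages over exchangeable data. The $n$ intersections, in contrast, are all subsamples of $z_U$, so the single compression set $\kappa(z_U)$ controls them all.
\end{remark}

\section{CMI of Proper Learning of VC Classes}\label{sec:proper}

\subsection{The Limitation of Proper Learning}

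The following assertion, formulated in \cite{HDMR}, contains two conjectures of \cite{SZopen} as special cases. Theorem~4.4 of \cite{HDMR} says that it is false.

\begin{statement}\label{st}
For some function $f$ and constant $c\ge0$, each class of finite VC dimension $d$ has a proper, possibly randomized, learner $\A$ with the following properties at all sample sizes $n\ge d$: $\CMI\le f(d)$ for every $\D$, and $\EE\hat R_s(\A(s))\le cd/n$ for every realizable sample $s$ of length $n$.
\end{statement}

Let $\X=\{(m,j)\in\mathbb Z^2:m\ge1,\ 0\le j\le m\}$. For $j\in[m]$, let $h_{m,j}$ be the indicator of $\{(m,0),(m,j)\}$, and let $\HS$ be the class of all these indicators. Its VC dimension is one: two points that can both be labelled $1$ have the form $(m,0),(m,j)$, and no classifier in $\HS$ labels them $0,1$.

\begin{theorem}\label{thm:proper}
For every proper, possibly randomized, learner $\A$ for $\HS$ and every $n\ge2$, there is a realizable $\D$ such that
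\[
\CMI\ge\eCMI\ge\tfrac1{18}\log n-n\,\EE\hat R_S(\A(S)).
\]
Hence Statement~\ref{st} is false, even if CMI is replaced by evaluated CMI and only realizable distributions are considered.
\end{theorem}

\begin{proof}
We first find a distribution on which the risk is large. Let $m=\lceil2n/\log n\rceil$. Since $\log n\le\sqrt n$, we have $2\sqrt n\le m\le3n/\log n$. Let $T$ consist of the $m+1$ examples $t_0=((m,0),1)$ and $t_j=((m,j),0)$ for $j\in[m]$. For $j\in[m]$, let $\D_j$ be uniform on $T\setminus\{t_j\}$. Under $\D_j$, the classifier $h_{m,j}$ has risk zero. Every other member of $\HS$ misclassifies some $t_{j'}$ with $j'\neq j$, and so has risk at least $1/m$. Each sample has probability at most $m^{-n}$ under $\D_j^n$, and therefore
\begin{equation}\label{eq:count}
\sum_{j=1}^m\PP_{S\sim\D_j^n}\big(\A(S)=h_{m,j}\big)
\le\frac1{m^n}\sum_{s\in T^n}\sum_{j=1}^m\PP\big(\A(s)=h_{m,j}\big)
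\le\frac{(m+1)^n}{m^n}.
\end{equation}
The right side is at most $e^{n/m}\le\sqrt n\le m/2$, so some term on the left is at most $1/2$. For the corresponding $\D=\D_j$,
\begin{equation}\label{eq:risk}
\EE R_\D(\A(S))\ge\frac1{2m}\ge\frac{\log n}{6n}.
\end{equation}

Next we guess $U$ from the losses, favouring in each column the entry that is classified correctly:
\[
q(u\mid L)=\prod_{i=1}^n\Big(\frac12+\frac{L_{1-u_i,i}-L_{u_i,i}}4\Big).
\]
Let $a_i=L_{1-U_i,i}$ and $b_i=L_{U_i,i}$ be the held-out loss and the training loss in column $i$. For $a,b\in\{0,1\}$ we have $\log(1+\frac{a-b}2)\ge\frac a3-b$, because $\log\frac32>\frac13$ and $\log\frac12>-1$. By \eqref{eq:gibbs},
\begin{equation}\label{eq:guess}
\begin{aligned}
\eCMI=n\log2-\Ent(U\mid L,Z)
&\ge\sum_i\EE\log\Big(1+\frac{a_i-b_i}2\Big)\\
&\ge\frac n3\,\EE R_\D(\A(S))-n\,\EE\hat R_S(\A(S)).
\end{aligned}
\end{equation}
Here $\EE a_i=\EE R_\D(\A(S))$, since the held-out examples have law $\D$ and are independent of $\A(S)$. Substituting \eqref{eq:risk} proves the bound. Statement~\ref{st} would now give $f(1)\ge\frac1{18}\log n-c$ for all $n\ge2$, which is impossible.
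\end{proof}

Appendix~\ref{app:d} extends the bound to every VC dimension $d\ge1$, with $d\log(n/d)$ in place of $\log n$.

\begin{remark}[Earlier ideas]\label{rem:credit2}
The set $T$ is a hollow star in the sense of \cite{BHMZ}. Hiding one of its points is the strategy used there, following Daniely and Shalev-Shwartz \cite{DS}, and a similar union of finite singleton classes appears in \cite{KLMY}. Inequality \eqref{eq:count} is an instance of the usual likelihood ratio bound for testing many hypotheses. Up to constants, \eqref{eq:guess} is the zero--one case of a generalization bound that \cite{SZ} proves through the closely related Donsker--Varadhan formula; an evaluated version is stated in \cite{HW}. The failure of Statement~\ref{st} for evaluated CMI is announced without proof in \cite[Rem.~4.5]{HDMR}.
\end{remark}

\subsection{Classes with Finite Star Number}

Now let $\HS$ be any class. The \emph{version space} $V[s]$ is the set of classifiers in $\HS$ that make no error on $s$. The \emph{star number} $\mathfrak s$ \cite{HY} is the greatest length of a realizable sample that stays realizable when any one of its labels is flipped.

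\begin{corollary}[{\cite[Thm.~4.6]{HDMR}}]\label{cor:version}
For every $n$ and every realizable $\D$, we have $I(V[S];U\mid Z)\le2\mathfrak s\log2$.
\end{corollary}

\begin{proof}
If position $i$ of a realizable sample $s$ is essential for the map $V$, then some classifier in $\HS$ errs on $s$ at position $i$ and nowhere else. Thus the subsample of essential positions stays realizable when any one label is flipped, and $\ess(s)\le\mathfrak s$. Apply Lemma~\ref{lem:ess} and average over $Z$.
\end{proof}

\section{Remaining Gaps and Open Questions}

We have not revisited the other results of \cite{HDMR}, such as those on the universality of evaluated CMI and on the one-inclusion graph. For improper learning, Hanneke and Wang \cite{HW} recently obtained evaluated CMI $O(d)$ together with expected empirical risk $O(d/n)$, and left the corresponding question for CMI open. Lemma~\ref{lem:ess} gives a sufficient condition for a given class: a deterministic consistent learner with $O(d)$ essential examples in expectation under every realizable distribution. We do not know which classes admit such a learner.

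\begin{thebibliography}{99}\small

\bibitem{SZ} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020. arXiv:2001.09122.

\bibitem{SZopen} T.~Steinke and L.~Zakynthinou. Open problem: Information complexity of VC learning. \emph{COLT}, 2020.

\bibitem{HDMR} M.~Haghifam, G.~K. Dziugaite, S.~Moran, and D.~M. Roy. Towards a unified information-theoretic framework for generalization. \emph{NeurIPS}, 2021. arXiv:2111.05275.

\bibitem{HDMRnote} M.~Haghifam, G.~K. Dziugaite, S.~Moran, and D.~M. Roy. On the information complexity of proper learners for VC classes in the realizable case. arXiv:2011.02970, 2020.

\bibitem{BHMZ} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020. arXiv:2005.11818.

\bibitem{VC} V.~Vapnik and A.~Chervonenkis. \emph{Theory of Pattern Recognition}. Nauka, 1974.

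\bibitem{LW} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem{Han} T.~S. Han. Nonnegative entropy measures of multivariate symmetric correlations. \emph{Information and Control} 36, 1978.

\bibitem{RRTWX} M.~Raginsky, A.~Rakhlin, M.~Tsao, Y.~Wu, and A.~Xu. Information-theoretic analysis of stability and bias of learning algorithms. \emph{IEEE Information Theory Workshop}, 2016.

\bibitem{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry} 25, 2001.

\bibitem{DS} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. \emph{COLT}, 2014.

\bibitem{KLMY} D.~Kane, R.~Livni, S.~Moran, and A.~Yehudayoff. On communication complexity of classification problems. \emph{COLT}, 2019. arXiv:1711.05893.

\bibitem{HW} S.~Hanneke and J.~Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

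\bibitem{HY} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research} 16, 2015.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:svm}}\label{app:svm}

By Lemma~\ref{lem:ess}, we need only the classical fact that $\ess(s)\le d+1$ for separable $s$. Write the labels as $\pm1$. If only one label occurs, the SVM returns the corresponding constant classifier, and $\ess(s)\le1$.

Otherwise, the SVM minimizes $\|w\|^2$ subject to $y_i(\langle w,x_i\rangle+b)\ge1$ for all $i$. By the Karush--Kuhn--Tucker conditions, a feasible $(w,b)$ is optimal exactly when $(w,0)$ is a nonnegative combination of the vectors $y_i(x_i,1)\in\mathbb R^{d+1}$ whose constraints are tight. By Carath\'eodory's theorem for cones, at most $d+1$ of these vectors suffice. They include both labels, because $w\ne0$ and the last coordinate of the combination is zero.

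After any other example is deleted, the same combination certifies that $(w,b)$ is still optimal. The optimum is unique: $w$ is determined by strict convexity, and $b$ by two tight constraints with opposite labels. Hence no other example is essential. \qed

\section{Theorem~\ref{thm:proper} in Every VC Dimension}\label{app:d}

Let $\HS$ be the class of Theorem~\ref{thm:proper}. Let $\HS^d$ consist of the classifiers on $[d]\times\X$ whose restriction to each copy of $\X$ lies in $\HS$. A set is shattered exactly when its part in each copy is shattered, so $\HS^d$ has VC dimension $d$. We show that, for every proper learner $\A$ for $\HS^d$ and every $n\ge2d$, some realizable $\D$ satisfies
\[
\eCMI\ge\frac d{18}\log\frac nd-n\,\EE\hat R_S(\A(S)).
\]
Put $N=n/d$ and $m=\lceil2N/\log N\rceil$. For $j\in[m]^d$, let $\D_j$ choose a copy $r$ uniformly and draw an example from $\D_{j_r}$ in that copy. This distribution is realizable and uniform on $dm$ examples.

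Fix $r$ and all coordinates of $j$ other than $j_r$. As $j_r$ varies, the supports lie in one set of $dm+1$ examples. As in \eqref{eq:count}, the $m$ probabilities that the output equals $h_{m,j_r}$ on copy $r$ sum to at most $(1+\frac1{dm})^n\le\sqrt N\le m/2$.

Thus, for uniformly random $j$, the output is wrong on each copy with probability at least $1/2$, and each wrong copy adds at least $1/(dm)$ to the risk. Some $\D_j$ therefore gives expected risk at least $1/(2m)\ge\log N/(6N)$. Inequality \eqref{eq:guess}, whose proof applies to any class and distribution, completes the argument. \qed

\end{document}
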